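# The Signal Threshold for Rank Recovery in Nonparametric Matrix Response Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Calcium imaging videos and dynamic connectivity matrices can be modelled by a smooth $p\times q$ matrix-valued regression function of constant rank, whose singular vectors move with the covariate. We ask how weak a component may be before the rank can no longer be recovered. For bounded rank we determine the threshold up to constants, uniformly in the sample size, the matrix dimensions and the Hölder constant. With $n$ observations, $s$ covariates, smoothness $\alpha$ and Hölder constant $L$, its value in the main regime is
$$L\left\{\frac{(pq)^{1/2}}{nL^2}\right\}^{\alpha/(2\alpha+s-s/d)}.$$
Here $d$ is twice the number of weak components for general matrices, and the number of weak components for positive semidefinite matrices. A polynomial-time estimator based on sums of minors attains the threshold. For general matrices, any rule based on one kernel-smoothed image, including the rank of the nuclear norm estimator, needs a polynomially stronger signal in this regime. The lower bound holds even when the singular values do not depend on the covariate.

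## 1. Introduction

### 1.1 Motivation

Neuroimaging experiments often record a long sequence of noisy matrices, and the rank of the underlying signal is a useful summary of its complexity. Hu, Pan, Kong and Shen (2021) model such data by $E(Y_i\mid X_i)=g(X_i)$, where $g$ is smooth and $g(x)$ has an unknown rank $r$. They estimate $g(x)$ by soft-thresholding the singular values of a Nadaraya–Watson estimator, and give a rank consistency theorem for $pq$ smaller than $n$. In their electroencephalography study, the selected ranks are used to compare an alcoholic subject with a control.

That theorem does not say how large the $r$th singular value has to be. A natural guess is that it must exceed the error of a local smoother. However, the rank is shared by all values of $x$, although the singular vectors are not. Evidence for a component could therefore accumulate over many frames without the component being visible in any smoothed frame. In this paper we determine how much can be gained in this way.

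### 1.2 Challenges and contributions

There are two difficulties. First, the frames cannot simply be averaged, because moving singular vectors can both cancel true components and create false ones. We need a nonlinear local statistic whose mean has the correct sign far below the noise level, whatever the size of the leading singular values.

Second, the usual lower bound constructions are unavailable. A sum of disjoint bumps loses rank between the bumps, so it does not belong to the model. Our least favourable functions keep their rank everywhere, which makes neighbouring regions dependent. The two mixtures to be compared are high-dimensional, and in general both are easy to distinguish from pure noise.

Signal conditions for selecting the rank of a single matrix are given by Bunea, She and Wegkamp (2011) and Cai, Ma and Wu (2015). Zhou (2019) studies estimation of smooth low rank matrix functions. The work closest to our question concerns tests for the maximal rank of a varying matrix. Donald, Fortuna and Pipiras (2011) integrate local rank statistics in varying-coefficient models of fixed dimension. Jacod and Podolskij (2013) use determinants to test the rank of a volatility process. Reiß and Winkelmann (2023) obtain detection rates for a time-varying covariance matrix that depend on its smoothness and spectral gap; see also Steck (2026). In these volatility models the Gaussian fluctuations vanish along the null space of the matrix, whereas regression noise is present in every direction.

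Our contributions are as follows. First, we construct an estimator that recovers the rank above an explicit threshold, without knowing how many components are weak and without any restriction on $pq/n$ or the condition number. Second, we prove a matching lower bound, with no logarithmic gap. Third, we show that for general matrices a single smoothed image cannot reach this threshold.

Several ingredients come from earlier work. Unbiased polynomial statistics and moment matching were used by Lepski, Nemirovski and Spokoiny (1999). For $s=1$ and even $d$, our exponent equals theirs for estimating the $L_d$ norm of a scalar function. Related polynomial methods appear in spectrum estimation (Kong and Valiant, 2017) and in estimation from randomly rotated copies (Pumir, Singer and Boumal, 2021; Bandeira et al., 2023). Our comparison of mixtures adapts the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). We combine it with matched spectra, so that only clusters of cycles with at least $d$ edges carry information about the rank.

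## 2. Motivating applications

### 2.1 Calcium imaging

A frame of a calcium imaging video is a rectangular matrix, and its singular vectors change as different neurons fire. We call the case of an unrestricted $p\times q$ signal **Model G**, and set $a=2$ for this model.

### 2.2 Dynamic connectivity

In a connectivity study the signal is a covariance matrix. We call the case in which $p=q$ and $g(x)$ is symmetric positive semidefinite **Model C**, and set $a=1$.

In both models we idealize the errors as independent Gaussian variables. Symmetric errors of the form $(E+E^T)/2$ give an experiment equivalent to Model C, since the antisymmetric part of the data is independent noise.

## 3. Method

### 3.1 Model

We observe $p\times q$ matrices
$$Y_i=g(x_i)+E_i,\qquad i=1,\dots,n,\tag{1}$$
where $n=N^s$ and the $x_i$ form the grid $\{1/N,\dots,1\}^s$. The function $g$ has smoothness $\alpha>0$ and Hölder constant $L>0$, as specified in Section 4. Let $\ell$ be the largest integer strictly smaller than $\alpha$, and let $R$ be an upper bound on the rank.

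Put $\varepsilon=(pq)^{1/4}n^{-1/2}$. For $1\le d\le\infty$, define
$$m_d=n\wedge\left\{1\vee(L/\varepsilon)^{2s/(2\alpha+s-s/d)}\right\},\qquad \Delta_d=\varepsilon\, m_d^{1/2},\qquad \delta_d=\Delta_d\, m_d^{-1/(2d)}.\tag{2}$$
We will divide the design into about $m_d$ blocks. A component of size $\Delta_d$ can be seen within one block, and $\delta_d$ will be the threshold after pooling the blocks. Directly from (2),
$$Lm_d^{-\alpha/s}\le\delta_d\ \text{ if } m_d<n,\qquad \delta_d\le Lm_d^{-\alpha/s}\ \text{ if } m_d>1.\tag{3}$$

### 3.2 Rank selection by minors

For a vector $\lambda$, let $e_k(\lambda)$ be its $k$th elementary symmetric polynomial. For a square matrix $A$, let $e_k(A)$ be the sum of its principal $k\times k$ minors. In both cases $e_0=1$. The next proposition is proved in the Supporting Information.

**Proposition 1.** *Let $Z,Z'$ be independent $p\times q$ matrices with mean $\theta$ and independent Gaussian entries of variance $\tau^2$. In Model G, let $A=Z^TZ'$ and let $\lambda$ be the spectrum of $\theta^T\theta$. In Model C, let $\theta$ be symmetric with spectrum $\lambda$, and let $A=Z$. Then, with $\kappa=\{\tau(pq)^{1/4}\}^a$,*
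$$E\,e_k(A)=e_k(\lambda),\qquad \{E\,e_k(A)^2\}^{1/2}\le 2^k\sum_{j=0}^k\kappa^j e_{k-j}(|\lambda|),$$
*where the absolute value is taken entrywise.*

For $\lambda\ge0$, the quantity $e_k(\lambda)$ is positive exactly when at least $k$ entries are nonzero. Smoothing bias can create small nonzero entries, so we use
$$F_k=e_k-\sum_{i=1}^k t^i e_{k-i}\tag{4}$$
with a tolerance $t>0$. Its variance depends on the unknown leading singular values. We remove this dependence by dividing by independent copies of the same statistic.

**Algorithm 1.**

**Input:** the data, $a,\alpha,L,R$, and a positive integer $H$. For each $w=1,\dots,R$, carry out Steps 1–3 with
$$d=aw,\qquad M=\lfloor m_d^{1/s}\rfloor,\qquad m=M^s,\qquad t=(H\delta_d)^a/(40R).$$

**Step 1.** Take $m$ disjoint cubic blocks of $\lfloor N/M\rfloor^s$ design points. In block $j$, form the local polynomial estimate $\bar Y_j=\sum_i\omega_iY_i$ of Lemma 1. Let $v^2=\sum_i\omega_i^2$.

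**Step 2.** Let $K=2H^2(6R+1)$. For each block, generate independent standard Gaussian matrices $G_1,\dots,G_K$, with average $\bar G$, and form the $K$ matrices $\bar Y_j+K^{1/2}v(G_i-\bar G)$. Group them into pairs $(Z,Z')$ and form $A$ from each pair as in Proposition 1. Label the results $A_{jul}$, for $1\le u\le H^2$ and $0\le l\le 6R$.

**Step 3.** For $k=1,\dots,R$, compute
$$T_{k,w}=\sum_{j=1}^m\sum_{u=1}^{H^2}\frac{F_k(A_{ju0})}{\max_{1\le l\le 6R}|F_k(A_{jul})|},$$
and mark $k$ if $T_{k,w}>H^{3/2}m^{1/2}$.

**Output:** the largest marked index $\hat r$, or $\hat r=0$ if none is marked.

Up to sign, the $e_k(A)$ are coefficients of the characteristic polynomial of $A$, so the algorithm runs in polynomial time.

## 4. Theory

Write $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ for the singular values of $B$, with $\sigma_j(B)=\infty$ for $j\le0$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Positive constants $c,C$ depend only on $(\alpha,s,R)$ and may change between occurrences.

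**Assumption 1.** Model (1) holds, and all entries of $E_1,\dots,E_n$ are independent $N(0,1)$.

**Assumption 2.** The function $g$ is $\ell$ times continuously differentiable on $[0,1]^s$, and
$$\|\partial^\gamma g(x)-\partial^\gamma g(y)\|\le L|x-y|^{\alpha-\ell}\qquad(|\gamma|=\ell).$$
Here $\|\cdot\|$ is any fixed norm with $\|B\|_{\rm op}\le\|B\|\le(pq)^{1/2}\max_{j,k}|B_{jk}|$.

**Assumption 3.** The matrix $g(x)$ has the same rank $r\le R$ for every $x\in[0,1]^s$.

**Assumption 4.** $p\wedge q\ge(s+1)r$.

Any known noise level reduces to Assumption 1 by scaling. Assumption 2 covers smoothness in operator or Frobenius norm. It also covers entrywise smoothness as in Hu et al. (2021), for which $L$ is of order $(pq)^{1/2}$. Assumption 4 is used only for the lower bounds, and some such condition is necessary. For instance, if $p=q=r=1$, then $g$ cannot change sign, and the sample mean detects it at the level $n^{-1/2}$.

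Let $\mathcal G(r,w,\delta,\Delta)$ be the set of functions in the given model that satisfy Assumptions 2 and 3 and
$$\sigma_r\{g(x)\}\ge\delta,\qquad \sigma_{r-w}\{g(x)\}\ge\Delta\qquad\text{for all }x.$$
Thus at most $w$ components are weak. The second condition is void when $w\ge r$, and for $r=0$ the class is $\{0\}$.

**Theorem 1.** *Under Assumption 1, the output of Algorithm 1 satisfies*
$$\sup_{g\in\mathcal G(r,\,w,\,H\delta_{aw},\,H\Delta_{aw})}P_g(\hat r\ne r)\le C/H$$
*for all $0\le r\le R$ and $1\le w\le R$. Moreover, $P_g(\hat r>r)\le C/H$ for every $g$ in the model that satisfies Assumption 2 and has rank at most $r$ everywhere.*

**Theorem 2.** *Suppose that Assumptions 1 and 4 hold. Let $1\le w\le r\le R$, $d=aw$, $\Delta\ge0$, and $\delta=\eta\delta_d$ with $0<\eta\le c$. Then every estimator $\tilde r$, possibly randomized, satisfies*
$$\sup_{g\in\mathcal G(r,w,\delta,\Delta)}P_g(\tilde r\ne r)+\sup_{g\in\mathcal G(r-1,w-1,\delta,\Delta)}P_g(\tilde r\ne r-1)\ \ge\ 1-C\eta^{d}.\tag{5}$$
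*This remains true when each class is restricted to functions with one suitable list of singular values that does not depend on $x$.*

Since $\mathcal G(r-1,w-1,\delta,\Delta)\subset\mathcal G(r-1,w,\delta,\Delta)$, Theorem 1 applies to both classes in (5), and the bounds match. In particular, take $w=R$ and $p\wedge q\ge(s+1)R$. Consider all functions of constant rank at most $R$ whose nonzero singular values are at least $\delta$. Along any sequence of $(n,p,q,L,\delta)$, their rank can be recovered uniformly consistently if $\delta/\delta_{aR}\to\infty$, and cannot be if $\delta/\delta_{aR}$ stays below a small constant.

The threshold has three regimes.

- **(C1)** If $L\le\varepsilon$, then $\delta_d=(pq)^{1/4}n^{-1/2}$. The signal is effectively static.
- **(C2)** If $\varepsilon\le L\le\varepsilon n^{(2\alpha+s-s/d)/(2s)}$, then $\delta_d=L(\varepsilon/L)^{2\alpha/(2\alpha+s-s/d)}$.
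- **(C3)** For larger $L$, $\delta_d=(pq)^{1/4}n^{-1/(2d)}$. Each block is a single frame, and smoothness is not used.

The last theorem shows that one smoothed image can do no better than $d=\infty$.

**Theorem 3.** *In Model G, suppose that Assumptions 1 and 4 hold and that $\tilde r$ depends on the data only through $\sum_i\omega_iY_i$, for some deterministic real weights. Then, for $1\le r\le R$, $w=1$, $\Delta\ge0$ and $\delta=\eta\delta_\infty$ with $0<\eta\le c$, the left side of (5) is at least $1-C\eta^2$.*

This applies to the rank of the estimator of Hu et al. (2021) at any given $x$, for every kernel and every deterministic choice of bandwidth and penalty. It does not apply to rules that pool several smoothed images.

## 5. An example

Take time as the only covariate, let $p=q\le n$, and let every entry of $g$ be 1-Lipschitz. Then $s=\alpha=1$, $L=p$, and (C2) holds for every $d$. The threshold is $p\,(np)^{-1/(3-1/d)}$. Table 1 lists the exponents.

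*Table 1. The exponent $1/(3-1/d)$. A larger value allows a weaker signal.*

| Weak components $w$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Model G | 2/5 | 4/11 | 6/17 | 8/23 |
| Model C | 1/2 | 2/5 | 3/8 | 4/11 |

In Model G, one smoothed image is limited to the exponent $1/3$. Pooling improves on this for every fixed $w$, by an amount that decreases with each additional weak component. Positive semidefiniteness has the same effect on the rate as halving the number of weak components.

## 6. Discussion

A component that persists across frames can be counted at a strength where no smoothed frame reveals it. The gain is governed by the number of weak components, and strong components do not affect the exponent.

Our constants depend on $R$, so we have not determined the threshold for growing rank. The results use a regular design, known Gaussian noise and known $(\alpha,L)$. Step 2 of the algorithm sacrifices constant factors to simplify the analysis, and we make no claim about its finite-sample performance. Two further problems are to treat singular values spread over several scales between $\delta_d$ and $\Delta_d$, and to treat the nearly full ranks excluded by Assumption 4.

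---

# Supporting Information

Section S1 proves Proposition 1, Section S2 collects lemmas, and Sections S3–S5 prove the three theorems.

## S1. Proof of Proposition 1

By homogeneity take $\tau=1$, and write $Z=\theta+W$. Orthogonal changes of basis preserve the law of $W$ and act on $A$ by conjugation. We may therefore take $\theta$ diagonal, with diagonal entries $\theta_i$. Put $\theta_S=\prod_{i\in S}\theta_i$.

Distinct minors of $W$, including the empty minor $1$, have no monomial in common. They are therefore orthogonal in $L^2$. A minor of order $j$ has second moment $j!$.

*Model C.* Expanding each principal minor gives
$$e_k(Z)=\sum_{|T|\le k}e_{k-|T|}(\lambda_{T^c})\det W_{TT}.$$
The mean is $e_k(\lambda)$, and the second moment is at most $\sum_j\binom pj j!\,e_{k-j}(|\lambda|)^2$. Since $\binom pj j!\le p^j=\kappa^{2j}$, the claim follows.

*Model G.* Let $\xi,\xi'$ be the vectors of all $k\times k$ minors of $Z,Z'$. The Cauchy–Binet formula gives $e_k(A)=\xi^T\xi'$. Hence
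$$E\,e_k(A)=|E\xi|^2,\qquad E\,e_k(A)^2=\|E\xi\xi^T\|_F^2.$$
By multilinearity,
$$\det Z_{IJ}=\sum_{S\subset I\cap J}\pm\,\theta_S\det W_{I\setminus S,\,J\setminus S}.$$
This gives $|E\xi|^2=e_k(\lambda)$. It also gives $\xi=\sum_{j=0}^kB_j\zeta_j$, where $\zeta_j$ is the vector of $j\times j$ minors of $W$ and $B_j$ is deterministic.

Each row of $B_j$ has at most $\binom kj$ nonzero entries. The squared entries of each column sum to at most $e_{k-j}(\lambda)$. By Cauchy–Schwarz, $\|B_j\|_{\rm op}^2\le\binom kj e_{k-j}(\lambda)$. Also, $B_j$ has rank at most $\binom pj\binom qj$. Since $E\xi\xi^T=\sum_jj!\,B_jB_j^T$,
$$\|E\xi\xi^T\|_F\le\sum_{j=0}^k j!\left\{\binom pj\binom qj\right\}^{1/2}\|B_j\|_{\rm op}^2\le2^k\sum_{j=0}^k(pq)^{j/2}e_{k-j}(\lambda).\qquad\square$$

## S2. Useful lemmas

**Lemma 1** (Local estimates). *Each block in Step 1 contains a design point $z$ and carries weights $\omega_i$, not depending on $g$, such that*
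$$\sum_i\omega_i^2\le Cm/n,\qquad \Big\|\sum_i\omega_ig(x_i)-g(z)\Big\|_*\le C_1\delta_d$$
*whenever $g$ satisfies Assumption 2 and has rank at most $R$ everywhere. Here $C_1=C_1(\alpha,s,R)$.*

*Proof.* Let $B=\lfloor N/M\rfloor$. If $B\le\ell+1$, put weight one on a single point $z$. There is no bias, and $n/m\le(\ell+2)^s$. This case includes $m_d=n$.

Otherwise let $B'=\lfloor B/(\ell+1)\rfloor$, and number the points along one side of the block $1,\dots,B$. For $u=1,\dots,B'$, take the Lagrange weights that evaluate a polynomial of degree $\ell$ at the point $1$ from the nodes $u,u+B',\dots,u+\ell B'$. These weights are bounded by a constant depending on $\ell$. Average over $u$, and take the tensor product over the $s$ coordinates. The resulting weights reproduce polynomials of degree $\ell$ at a corner $z$ of the block. They satisfy $|\omega_i|\le Cm/n$ and $\sum_i|\omega_i|\le C$.

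A derivative of $g$ of order $\ell$ is a limit of linear combinations of at most $2^\ell$ values of $g$, so its rank is at most $2^\ell R$. Assumption 2 therefore holds in nuclear norm with constant $2^{\ell+1}RL$. Taylor's formula bounds the bias by $CLM^{-\alpha}$. Since $M\ge m_d^{1/s}/2$, the claim follows from (3). $\square$

**Lemma 2** (Tolerance). *Let $\mu\ge0$ and $\|\lambda-\mu\|_1\le b\le t/2$. Put $G=\sum_{i=1}^kt^ie_{k-i}(\mu)$. Then*
$$e_k(\mu)-2G\le F_k(\lambda)\le e_k(\mu),\qquad e_j(|\lambda|)\le\sum_{u=0}^jb^ue_{j-u}(\mu).$$

*Proof.* Expand the products defining $e_j$ around $\mu$, and use $e_u(|\lambda-\mu|)\le b^u$. This gives the second claim, and also $|e_j(\lambda)-e_j(\mu)|\le\sum_{u=1}^jb^ue_{j-u}(\mu)$. Consequently
$$|F_k(\lambda)-F_k(\mu)|\le\sum_{i=1}^ke_{k-i}(\mu)\sum_{u=1}^ib^ut^{i-u}\le G.$$
Finally, $F_k(\mu)=e_k(\mu)-G$. $\square$

**Lemma 3** (Studentization). *Let $Q_0,\dots,Q_{6R}$ be independent copies of a nonzero polynomial $Q$ of degree at most $2R$ in a standard Gaussian vector. Let $\nu^2=EQ^2$ and $X=Q_0/\max_{l\ge1}|Q_l|$. Then $EX^2\le C$. If $EQ\le0$ then $EX\le0$, and if $EQ\ge0$ then $EX\ge c\,EQ/\nu$.*

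*Proof.* Carbery and Wright (2001) prove that a nonzero Gaussian polynomial of degree at most $D$ satisfies $P(|Q|\le y\nu)\le C_0Dy^{1/D}$ for all $y>0$. The constant $C_0$ is absolute, and in particular independent of the dimension.

Thus $Q^*=\max_{l\ge1}|Q_l|$ satisfies $P(Q^*\le y\nu)\le Cy^3$, and $EX^2=E(\nu/Q^*)^2\le C$. Moreover, $EX=EQ\cdot E(1/Q^*)$, and $E(1/Q^*)\ge1/EQ^*\ge(6R)^{-1/2}\nu^{-1}$. $\square$

**Lemma 4** (Poisson comparison). *Consider two finitely supported priors on a vector $(\theta_f)_{f\in\mathcal F}$, where $\mathcal F$ is finite and $|\theta_f|\le\rho/2$. Compare the following experiments.*

*(i) Observe $\theta$ plus standard Gaussian noise.*

*(ii) Independently for each $f$, observe a Poisson$(\rho^2)$ number of signs. Given $\theta$, the signs are independent with mean $\theta_f/\rho$.*

*The Kullback–Leibler divergence between the two mixture laws in (i) is at most that in (ii).*

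*Proof.* Fix an integer $J>\rho^2$. Given $\theta$, draw $J$ independent signs with mean $\theta_f/\rho$ for each $f$. Multiply each by an independent sign with mean $\rho J^{-1/2}$. For each $f$, sum the products and divide by $J^{1/2}$. By the central limit theorem, the law of these sums converges to that in (i). By data processing and lower semicontinuity, the divergence in (i) is at most the lower limit of the divergences for the noisy signs.

Multiplying a sign by an independent sign of mean $y$ contracts the divergence between any two input laws by a factor at most $y^2$ (Ahlswede and Gács, 1976). Revealing the input with probability $y^2$, and erasing it otherwise, multiplies the divergence by exactly $y^2$. Apply the chain rule, conditioning on all the other outputs. It shows that replacing one noisy sign by such an erasure observation cannot decrease the joint divergence. This is the channel comparison used by Polyanskiy and Wu (2020).

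After all replacements, coordinate $f$ reveals a Binomial$(J,\rho^2/J)$ number of signs. Each sign takes either value with conditional probability in $[1/4,3/4]$. Hence the divergence given the counts is at most $\log3$ times their total. The counts converge in law to independent Poisson variables, and their total is uniformly integrable. The divergence therefore converges to that in (ii). $\square$

**Lemma 5** (Occupancy). *If $y$ balls are placed independently and uniformly in $n_0$ bins, the probability that no bin holds exactly one ball is at most $(2y/n_0)^{y/2}$, with $0^0=1$.*

*Proof.* Only $2\le y\le n_0$ needs proof. On this event at most $j=\lfloor y/2\rfloor$ bins are occupied. The probability is therefore at most
$$\binom{n_0}{j}(j/n_0)^y\le\exp(j)\,(j/n_0)^{y-j}\le(2y/n_0)^{y/2}.\qquad\square$$

## S3. Proof of Theorem 1

We may assume that $H$ exceeds a sufficiently large constant, since otherwise the bound is trivial. Fix $w$, and suppose first only that $g$ has rank at most $r$ everywhere.

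Fix a block, with point $z$ from Lemma 1, and let $\theta=E\bar Y_j$. The matrices in Step 2 are jointly Gaussian. Corresponding entries of copies $i$ and $i'$ have covariance
$$v^2+Kv^2(1_{\{i=i'\}}-1/K)=Kv^2\,1_{\{i=i'\}}.$$
The copies are thus independent, and Proposition 1 applies with $\kappa\le C(H\Delta_d)^a$.

Let $\lambda$ be as in that proposition, in decreasing order, and put $b=(C_1\delta_d)^a$. For large $H$ we have $b\le t/2$. There is a vector $\mu\ge0$, with at most $r$ nonzero entries, such that $\|\lambda-\mu\|_1\le b$:

- In Model C, take the spectrum of $g(z)$. Lidskii's inequality (Bhatia, 1997, Chapter III) gives $\|\lambda-\mu\|_1\le\|\theta-g(z)\|_*$.
- In Model G, keep the first $r$ entries of $\lambda$ and set the others to zero. The Eckart–Young theorem gives $\|\lambda-\mu\|_1\le\|\theta-g(z)\|_F^2$.

The statistic $F_k(A)$ is a polynomial of degree at most $2R$ in Gaussian variables, with mean $F_k(\lambda)$. It is nonzero because $F_k(0)=-t^k$. The summands of $T_{k,w}$ are independent, so Lemma 3 gives
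$$\operatorname{var}(T_{k,w})\le CH^2m.\tag{S1}$$

*Overestimation.* If $k>r$, Lemma 2 gives $F_k(\lambda)\le e_k(\mu)=0$ in every block. Hence $ET_{k,w}\le0$. By (S1) and Chebyshev's inequality,
$$P(T_{k,w}>H^{3/2}m^{1/2})\le C/H.$$
A union bound over $(k,w)$ proves the second assertion of the theorem.

*Underestimation.* Now let $r\ge1$ and $g\in\mathcal G(r,w,H\delta_d,H\Delta_d)$. For $i\le r$ we have
$$\mu_i\ge\sigma_i\{g(z)\}^a/4.$$
This is immediate in Model C. In Model G it follows from Weyl's inequality once $H\ge2C_1$. In particular $\mu_r\ge10Rt$, so for $k=r$,
$$G=\prod_{i=1}^r(\mu_i+t)-\prod_{i=1}^r\mu_i\le\{\exp(1/10)-1\}\prod_{i=1}^r\mu_i.$$
Lemma 2 yields $F_r(\lambda)\ge\frac12\prod_{i\le r}\mu_i$.

Each of $t,b,\kappa$ is at most $C(H\Delta_d)^a$. By Proposition 1 and the second bound in Lemma 2,
$$\nu:=\{EF_r(A)^2\}^{1/2}\le C\sum_{j=0}^r(H\Delta_d)^{aj}e_{r-j}(\mu)=C\prod_{i=1}^r\{\mu_i+(H\Delta_d)^a\}.$$
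The ratio $\mu_i/\{\mu_i+(H\Delta_d)^a\}$ is at least $1/5$ for $i\le r-w$. For the remaining indices, of which there are at most $w$, it is at least $(\delta_d/\Delta_d)^a/5$. Therefore
$$F_r(\lambda)/\nu\ge c(\delta_d/\Delta_d)^{aw}=c\,m_d^{-1/2}\ge c\,2^{-s/2}m^{-1/2}.$$
Lemma 3 gives $ET_{r,w}\ge cH^2m^{1/2}$, which exceeds $2H^{3/2}m^{1/2}$ for large $H$. By (S1), the index $r$ is marked with probability at least $1-C/H$. $\square$

## S4. Proof of Theorem 2

Let $M=\lfloor m_d^{1/s}\rfloor$ and $m=M^s$, so that $2^{-s}m_d\le m\le m_d$. We construct a prior on each class in (5) and bound the divergence between the resulting laws $P_0,P_1$ of the data.

### S4.1 Two matched spectra

Consider the polynomials
$$\prod_{i=0}^{w-1}(y-i)\qquad\text{and}\qquad\prod_{i=0}^{w-1}(y-i)+(-1)^w\eta_0.$$
For a small $\eta_0>0$ depending only on $w$, the second has real roots close to $0,1,\dots,w-1$. Their product is $\eta_0$, so all are positive. Multiply both lists of roots by a common constant so that every nonzero root is at least one, and take $a$th roots.

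This gives $\beta^{(0)},\beta^{(1)}\in[0,C]^w$. The first has exactly one zero entry, and all other entries of both vectors are at least one. The two polynomials differ only in their constant terms, so
$$e_j\{(\beta^{(0)})^a\}=e_j\{(\beta^{(1)})^a\},\qquad j<w,\tag{S2}$$
where powers are entrywise.

### S4.2 Smooth random frames

Suppose first that $m_d>1$. Choose a smooth $\phi\ge0$, compactly supported in $(0,1)^s$ and equal to one on $[1/(2s+2),1-1/(2s+2)]^s$. For $k=(\chi,z)\in\{0,\dots,s\}\times\mathbb Z^s$, put
$$\phi_k(y)=\phi\Big(y-z-\frac{\chi}{s+1}(1,\dots,1)\Big),$$
and call $\chi$ the colour of $k$. Each coordinate of $y$ is at distance less than $1/(2s+2)$ from $\mathbb Z+\chi/(s+1)$ for at most one colour. There are $s$ coordinates and $s+1$ colours, so the smooth periodic function $\sum_k\phi_k^2$ is at least one.

Define the windows
$$\psi_k(x)=\phi_k(Mx)\Big/\Big\{\sum_l\phi_l(Mx)^2\Big\}^{1/2},$$
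retaining those that are not identically zero on $[0,1]^s$. If $m_d=1$, use instead the single window $\psi\equiv1$, of colour $0$. In both cases:

- $\sum_k\psi_k^2=1$, and windows of the same colour have disjoint supports.
- There are at most $Cm$ windows. Each support meets at most $C$ others and contains at most $Cn/m$ design points.
- Derivatives of order $j\le\ell+1$ are bounded by $CM^j$.

Let $p'=\lfloor p/\{(s+1)r\}\rfloor$ and $q'=\lfloor q/\{(s+1)r\}\rfloor$. By Assumption 4, $p'\ge cp$ and $q'\ge cq$. Choose disjoint sets $I_{\chi i}$ of $p'$ rows, for $0\le\chi\le s$ and $1\le i\le w$, and put $I_\chi=\bigcup_iI_{\chi i}$. Choose sets $J_{\chi i}$ of $q'$ columns, and define $J_\chi$, in the same way. In Model C take $J_{\chi i}=I_{\chi i}$.

Independently for each window $k$, of colour $\chi$, draw a uniform permutation $\pi_k$ of $\{1,\dots,w\}$ and fair signs $\epsilon_{ku}$, $u\in I_\chi$. Define the $p\times w$ matrix $U_k$ by
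$$(U_k)_{ui}=(p')^{-1/2}\epsilon_{ku}\quad\text{if }u\in I_{\chi,\pi_k(i)},$$
with all other entries zero. In Model G, draw $q\times w$ matrices $V_k$ independently by the same rule. In Model C, set $V_k=U_k$. Put
$$U(x)=\sum_k\psi_k(x)U_k,\qquad V(x)=\sum_k\psi_k(x)V_k.$$
Overlapping windows have different colours and hence use disjoint rows. It follows that $U(x)$ and $V(x)$ have orthonormal columns for every $x$ and every realization.

At least $r-w$ rows and $r-w$ columns remain unused. Let $g^\circ$ have $r-w$ entries equal to $\Delta\vee\delta$, in distinct unused rows and columns, and zeros elsewhere. In Model C place these entries on the diagonal. For $j=0,1$, prior $j$ is the law of
$$g(x)=g^\circ+\delta\,U(x)\operatorname{diag}(\beta^{(j)})V(x)^T.\tag{S3}$$
The singular values of (S3) are deterministic and independent of $x$. In Model C the matrix is positive semidefinite.

If $m_d=1$, then $g$ is constant and Assumption 2 holds. Otherwise, for $|\gamma|=\ell$,
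$$(pq)^{1/2}\max_{u,v}|\partial^\gamma g_{uv}(x)-\partial^\gamma g_{uv}(y)|\le C\delta\min(M^\ell,M^{\ell+1}|x-y|)\le C\delta M^\alpha|x-y|^{\alpha-\ell}.$$
By (3), $C\delta M^\alpha\le C\eta L\le L$ for small $\eta$. Thus prior $1$ is supported on $\mathcal G(r,w,\delta,\Delta)$, and prior $0$ on $\mathcal G(r-1,w-1,\delta,\Delta)$.

### S4.3 Reduction to a random graph

For windows $k,l$ of colours $\chi,\chi'$, say that a data coordinate $(x_i,u,v)$ has *type* $(k,l)$ if
$$\psi_k(x_i)\psi_l(x_i)\ne0,\qquad u\in I_\chi,\qquad v\in J_{\chi'}.$$
A coordinate has at most one type. Coordinates without a type have the same deterministic mean under both priors and can be discarded. The other means are bounded in absolute value by $\rho/2$, where $\rho=C\delta(pq)^{-1/2}$. We apply Lemma 4 to these coordinates.

Create a *row vertex* $(k,u)$ for each sign used in $U_k$, and a *column vertex* $(l,v)$ for each sign used in $V_l$. In Model C the two sets of vertices are identified. Represent every Poisson observation of a coordinate $(x_i,u,v)$ of type $(k,l)$ by an edge joining $(k,u)$ to $(l,v)$, labelled by $x_i$. This gives a multigraph $\Gamma$ whose law is the same under both priors. A loop contributes two to the degree.

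For an edge $f$, write $\theta_f$ for the mean of its coordinate and $\xi_f$ for its observed sign. Given $\Gamma$, the probability of the observed signs is
$$2^{-|\Gamma|}\,E\prod_{f\in\Gamma}(1+\xi_f\theta_f/\rho).\tag{S4}$$

Each $\theta_f$ is the product of the prior signs at its two endpoints and a factor depending only on the permutations. Hence $E\prod_{f\in S}\theta_f=0$ unless every vertex has even degree in $S$. Let $\Gamma^*$ be the union of all edge sets with this property. Expanding (S4) shows that its product can be restricted to $\Gamma^*$. No vertex has degree one in $\Gamma^*$.

Call two edges adjacent if their types have a window in common. Call the resulting components of $\Gamma^*$ *clusters*. Edges with a common vertex are adjacent, so no cluster has a vertex of degree one. Different clusters involve disjoint sets of windows, so the expectation in (S4) factorizes over clusters.

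We claim that a cluster with fewer than $d$ edges contributes the same factor under both priors. Replace $\beta^{(j)}$ in (S3) by a variable $\beta$. Then $E\prod_{f\in S}\theta_f$ is a homogeneous polynomial of degree $|S|$ in $\beta$.

This polynomial is symmetric, because applying one column permutation to all $U_k,V_k$ preserves their joint law. In Model G it is also even in each $\beta_i$, because changing the sign of column $i$ of all $U_k$ preserves the law. In either model it is therefore a symmetric polynomial in $\beta_1^a,\dots,\beta_w^a$ of degree at most $|S|/a$. If $|S|<d=aw$, it is a polynomial in $e_1(\beta^a),\dots,e_{w-1}(\beta^a)$. The claim follows from (S2).

A cluster with $h$ edges contributes a factor in $[2^{-h},(3/2)^h]$ under either prior. Let $N_h$ be the expected number of sets of $h$ edges of $\Gamma$ that are connected under our adjacency relation and have no vertex of degree one. Lemma 4 now gives
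$$\operatorname{KL}(P_0,P_1)\le(\log3)\sum_{h\ge d}hN_h.\tag{S5}$$

### S4.4 Counting clusters

The *profile* of an edge set lists the numbers $h_{kl}$ of its edges of each type. There are at most $Cm$ types, and each shares a window with at most $C$ others. A connected set of $j$ types is determined by a walk of length $2(j-1)$ around a spanning tree, so there are at most $mC^j$ such sets. Each admits at most $2^h$ assignments of positive counts with total $h$. Hence at most $mC^h$ profiles contribute to $N_h$.

Fix a profile. The numbers of edges of the various types in $\Gamma$ are independent Poisson variables with means
$$\Lambda_{kl}\le C(n/m)pq\rho^2\le Cn\delta^2/m.$$
The expected number of edge sets with this profile is $\prod_{k,l}\Lambda_{kl}^{h_{kl}}/h_{kl}!$.

Call the row vertices of one window a *class*, and likewise its column vertices. A class has $wp'$ or $wq'$ members. The coordinates of a given type form a product set. Thus, given the types, all endpoints are independent and uniform in their classes.

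Suppose that class $\mathcal C$ receives $y_{\mathcal C}$ endpoints. By Lemma 5, the probability that no vertex has degree one is at most
$$\prod_{\mathcal C}\Big(\frac{2y_{\mathcal C}}{|\mathcal C|}\Big)^{y_{\mathcal C}/2}\le C^h(pq)^{-h/2}\prod_{\mathcal C}y_{\mathcal C}^{\,y_{\mathcal C}/2}.$$
Here we used that there are $h$ row endpoints and $h$ column endpoints, and that $p=q$ in Model C.

Each $y_{\mathcal C}$ is a sum of at most $C$ of the $h_{kl}$, and each $h_{kl}$ occurs twice among all these sums. Convexity of $y\log y$ gives
$$\prod_{\mathcal C}y_{\mathcal C}^{\,y_{\mathcal C}/2}\le C^h\prod_{k,l}h_{kl}^{\,h_{kl}}\le C^h\exp(h)\prod_{k,l}h_{kl}!.$$
The factorials cancel those in the Poisson count. Summing over profiles and using (2), we obtain
$$N_h\le m\left\{\frac{Cn\delta^2}{m(pq)^{1/2}}\right\}^h\le m\,\big(C\eta^2m_d^{-1/d}\big)^h.$$
For small $\eta$, substitution in (S5) yields
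$$\operatorname{KL}(P_0,P_1)\le C\eta^{2d}\,m/m_d\le C\eta^{2d}.$$
By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $C\eta^d$. The left side of (5) is at least one minus this distance. $\square$

## S5. Proof of Theorem 3

The case of zero weights is trivial, so normalize $\sum_i\omega_i^2=1$. Let $M=\lfloor m_\infty^{1/s}\rfloor\le N$ and $m=M^s$.

For $z\in\{0,\dots,M-1\}^s$, the $m$ vectors $\{\exp(2\pi\mathrm i\,z^Tx_i)\}_{i\le n}$ are orthogonal with squared norm $n$. By Bessel's inequality, some $z$ satisfies
$$\Big|\sum_i\omega_i\exp(2\pi\mathrm i\,z^Tx_i)\Big|^2\le n/m.$$

Take $p',q'$, the index sets and $g^\circ$ from Section S4.2 with $w=1$. Let $u_1,u_2,v$ be independent vectors of fair signs, normalized to unit length and supported on $I_0,I_1,J_0$ respectively. We compare $g^\circ\in\mathcal G(r-1,0,\delta,\Delta)$ with
$$g(x)=g^\circ+\delta\{\cos(2\pi z^Tx)u_1+\sin(2\pi z^Tx)u_2\}v^T.$$
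The added component has singular value $\delta$ at every $x$. If $m_\infty=1$ it is constant. Otherwise its Hölder constant is at most $C\delta M^\alpha\le L$, by (3) and the calculation in Section S4.2. Hence $g\in\mathcal G(r,1,\delta,\Delta)$.

After subtracting $g^\circ\sum_i\omega_i$, the statistic $\sum_i\omega_iY_i$ is standard Gaussian noise under $g^\circ$. Under $g$ it has the additional mean $(\rho_1u_1+\rho_2u_2)v^T$, where
$$\rho^2:=\rho_1^2+\rho_2^2\le\delta^2n/m\le2^s\eta^2(pq)^{1/2}.$$
Let tildes denote independent copies. The second moment of the likelihood ratio under $g^\circ$ is
$$E\exp\{(\rho_1^2u_1^T\tilde u_1+\rho_2^2u_2^T\tilde u_2)\,v^T\tilde v\}\le E\exp\Big\{\frac{\rho^4(v^T\tilde v)^2}{2p'}\Big\}\le\Big(1-\frac{\rho^4}{p'q'}\Big)^{-1/2}\le1+C\eta^4.$$
We used that $u_j^T\tilde u_j$ and $v^T\tilde v$ are sub-Gaussian with variance proxies $1/p'$ and $1/q'$. The total variation distance between the two laws of the statistic is therefore at most $C\eta^2$, which proves the theorem. $\square$
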